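# Aggregated Copositive Cuts and a Characterization of the Doubly Nonnegative Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Doubly Nonnegative (DNN) cone is the standard relaxation of the Completely Positive (CP) cone. Both cones are closed under aggregation, meaning that variables may be deleted, permuted or replaced by their sums. We prove that any family of semidefinite relaxations of the CP cones that is closed under aggregation and has size $\exp(o(\sqrt n/\log^2 n))$ contains the DNN cones, up to closure. More precisely, fix any copositive matrix that cuts off some DNN matrix. A semidefinite relaxation that implies all aggregated copies of this cut must have size $\exp(\Omega(\sqrt n/\log^2 n))$. For strictly copositive matrices we construct relaxations of size $\exp(O(\sqrt n\log^2 n))$, so the exponent $1/2$ is exact. For the Horn matrix the required size is $\exp(n^{1+o(1)})$. The construction also gives a semidefinite program of subexponential size that separates a DNN matrix from the CP cone whenever some copositive cut is violated by a fixed relative margin. The lower bounds are unconditional, and concern relaxations that are chosen independently of the objective.

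## 1 Introduction

Write $\mathcal S_n$ for the real symmetric matrices of order $n$, and $\mathcal S_n^+$ for those that are positive semidefinite. The completely positive (CP) cone $\mathcal C_n$ is the convex cone generated by the matrices $xx^T$ with $x\ge0$. It lies in the doubly nonnegative (DNN) cone $\mathcal D_n=\{X\in\mathcal S_n^+: X\ge 0\}$. The dual $\mathcal C_n^*$ consists of the copositive matrices, and $\mathcal D_n^*$ consists of the sums of a positive semidefinite and a nonnegative matrix. We call $V$ *strictly copositive* if $x^TVx>0$ for all nonzero $x\ge 0$.

Many NP-hard problems are linear problems over $\mathcal C_n$ [Bur09], and replacing $\mathcal C_n$ by $\mathcal D_n$ gives a computable bound. Dong and Anstreicher [DA10], extending [BAD09], improve this bound with cuts $V\bullet X\geq0$, where $V\in\mathcal C_n^*\setminus\mathcal D_n^*$. Their basic cuts are transformations of the Horn matrix $H\in\mathcal C_5^*\setminus\mathcal D_5^*$, which has $h_{ab}=-1$ if $a-b\equiv\pm1 \pmod 5$ and $h_{ab}=1$ otherwise. They contrast such cuts, which act in the original variables, with relaxations that use additional variables. This raises the question of whether a small extended formulation can impose all copies of a given cut at once.

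The copies that we consider are very simple. An *aggregation matrix* is a $k\times n$ zero-one matrix $A$ whose rows are the indicator vectors of disjoint nonempty sets. The entries of $AXA^T$ are then sums over blocks of $X$, and $AXA^T$ is CP or DNN whenever $X$ is. For $V\in\mathcal S_k$, the *aggregated $V$-cuts* are the inequalities
$$V\bullet AXA^T\ge 0,\qquad A \text{ a } k\times n \text{ aggregation matrix}. \tag{1}$$
A family of sets $\mathcal K_n\subset\mathcal S_n$ is *closed under aggregation* if $A\mathcal K_nA^T\subset\mathcal K_k$ for all such $A$. A set $\mathcal K\subset\mathcal S_n$ *has size $N$* if it is a linear image of the intersection of $\mathcal S_N^+$ with an affine subspace. Equations are free in this count, and each linear inequality contributes one. For example, $\mathcal D_n$ has size $n(n+1)/2$.

In this paper we show that a small semidefinite relaxation can imply (1) only if the DNN relaxation already does. In Section 2 we prove two lower bounds on the degree of sum-of-squares certificates for (1). In Section 3 we transfer them to arbitrary semidefinite relaxations. The main result, Theorem 1, gives the size bound $\exp(\Omega(\sqrt n/\log^2n))$ for every fixed $V\in\mathcal C_k^*\setminus\mathcal D_k^*$. Hence the DNN cones are the tightest family of relaxations that is closed under aggregation and has size $\exp(o(\sqrt n/\log^2 n))$. In Section 4 we give a nearly matching construction for strictly copositive $V$, and a separation procedure for cuts violated by a fixed relative margin. In Section 5 we apply the results to the Horn matrix and to quadratic optimization.

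Earlier work gives limitations of three kinds. First, for the hierarchy of inner approximations of $\mathcal C_n^*$ used in [BdK02, dKP02], every matrix outside $\mathcal D_n^*$ can be scaled out of any given level [DDGH13]. That result concerns one particular hierarchy. Second, $\mathcal C_n$ has no semidefinite representation for $n\ge5$ [BKT22]. This gives no bound for the finite family (1). Third, lower bounds on the size of general semidefinite relaxations were proved in [LRS15], following results for linear programs such as [BFPS15]. They were recently made exponential by Kothari and Lin [KL26] and by Pelleriti and Pokutta [PP26]. Those papers exhibit hard families of inequalities, obtained for example from parity constraints. Here we must treat *every* prescribed inequality of fixed order that fails on the DNN cone.

Together with our Lemma 1, [LRS15, Theorem 1.8] would give a superpolynomial bound. The sharper methods of [KL26, PP26] apply noise to the variables, which does not preserve the behavior at the origin that we rely on. We adapt the decomposition of [KL26] so that no noise is needed.

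**Notation:** The vector of ones is $e$, the unit vectors are $e_i$, and $E=ee^T$. We write $V\bullet X=\operatorname{tr}(VX)$ and use $\succeq$ for the semidefinite order. All norms are Euclidean or Frobenius norms. A zero-one vector $z$ has $|z|$ ones. Polynomials on a discrete cube are taken to be multilinear, and may have vector or matrix coefficients. Logarithms are natural unless a base is shown.

## 2 Lower bounds based on polynomial degree

In this section we study (1) at zero-one points. Let $I_1,\dots,I_k$ be disjoint sets with $m$ elements each, and let $\mathcal I$ be their union. For $z\in\{0,1\}^{\mathcal I}$, let $F(z)\in\mathbb R^k$ have components $\sum_{i\in I_a}z_i$.

**Definition 1.** *An $(m,d,\delta)$-representation of $V\in\mathcal S_k$, where $d\ge1$, is a pair of maps $\Gamma,G$ from $\{0,1\}^{\mathcal I}$ to a Euclidean space such that $G$ is a polynomial of degree at most $d$ and, for all $z$,*
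$$\|\Gamma(z)\|^2=F(z)^TVF(z),\qquad \|\Gamma(z)-G(z)\|\le\delta .$$

We use classical inequalities for real polynomials. They extend to vector coefficients by taking inner products with unit vectors. The first is Bernstein's inequality: if $\psi$ has degree at most $D$ and $\|\psi\|\le\beta$ on $[-a,a]$, then $\|\psi'(s)\|\le D\beta/\sqrt{a^2-s^2}$ for $|s|<a$. The threshold $\sqrt m$ below arises for the same reason as in the bound of [NS94] for the OR function.

**Lemma 1.** *Suppose that $V\in\mathcal S_k$ has entries in $[-1,1]$ and has an $(m,d,\delta)$-representation with $\delta\le1/2$. Then*
$$V+\Big(\frac{102\,d}{\sqrt m}+8\delta\Big)E\in\mathcal D_k^* .$$

*Proof.* We may assume that $\sqrt m>4d$, since $V+E\ge0$. Let $\tilde G=G-G(0)$. Because $\|\Gamma(z)\|\le|z|$, we have $\|\tilde G(z)\|\le2|z|$ for all $z$. Let $g_{ij}$ be the coefficient of $z_iz_j$ in $G$. We first show that every $J\subset\mathcal I$ with $\mu=|J|\ge m$ satisfies
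$$\Big(\sum_{i\in J}\Big\|\sum_{j\in J\setminus\{i\}}g_{ij}\Big\|^2\Big)^{1/2}\le17d\mu. \tag{2}$$

Set the variables outside $J$ to zero. Let $\varphi_i(t)$ be the $i$th partial derivative of $\tilde G$ at the point whose coordinates in $J$ all equal $t$, and let $\varphi=(\varphi_i)_{i\in J}$. The left side of (2) is $\|\varphi'(0)\|$. Take independent Bernoulli variables $z_i$, $i\in J$, with mean $t\in(0,1)$. Bessel's inequality for the orthonormal functions $(z_i-t)/\sqrt{t(1-t)}$ gives
$$t(1-t)\|\varphi(t)\|^2\le\mathbb E\|\tilde G(z)\|^2\le4(\mu^2t^2+\mu t).$$
Thus $\|\varphi(t)\|\le4\mu\sqrt t$ for $1/\mu\le t\le1/2$. In the same range $\|\varphi(0)\|\le2\sqrt\mu\le2\mu\sqrt t$.

The polynomial $\psi(s)=(\varphi(s^2)-\varphi(0))/s$ has degree less than $2d$, with $\psi(0)=0$ and $\psi'(0)=\varphi'(0)$. We have shown that $\|\psi(s)\|\le6\mu$ for $1/\sqrt\mu\le|s|\le1/\sqrt2$. Let $\beta$ be the maximum of $\|\psi\|$ on $|s|\le1/\sqrt2$. For $|s|\le1/\sqrt\mu$, Bernstein's inequality gives $\|\psi'(s)\|\le4d\beta$, so $\|\psi(s)\|\le4d\beta/\sqrt\mu$. Since $4d<\sqrt\mu$, it follows that $\beta\le6\mu$. Bernstein's inequality at $s=0$ now gives $\|\psi'(0)\|\le12\sqrt2\,d\mu$, proving (2).

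For $a\ne b$, apply (2) to $J=I_a\cup I_b$ and to $J=I_a$. By the triangle inequality,
$$\Big(\sum_{i\in I_a}\Big\|\sum_{j\in I_b}g_{ij}\Big\|^2\Big)^{1/2}\le51dm. \tag{3}$$
Put $u_i=\Gamma(e_i)$ and $u_{ij}=\Gamma(e_i+e_j)-u_i-u_j$. Then $\|u_i\|\le1$, and $\|u_{ij}-g_{ij}\|\le4\delta$ because $\Gamma(0)=0$. For $i\in I_a$ and $j\in I_b$, expanding $\|\Gamma(e_i+e_j)\|^2=v_{aa}+v_{bb}+2v_{ab}$ gives
$$v_{ab}=\langle u_i,u_j\rangle+\langle u_i,u_{ij}\rangle+\langle u_j,u_{ij}\rangle+\tfrac12\|u_{ij}\|^2 .$$
Average over $i$ and $j$. By (3) and the Cauchy–Schwarz inequality, each of the two middle terms has average at least $-51d/\sqrt m-4\delta$. If $\bar u_a$ is the average of $u_i$ over $I_a$, we obtain
$$v_{ab}+102d/\sqrt m+8\delta\ge\langle\bar u_a,\bar u_b\rangle .$$
Also $v_{aa}\ge\|\bar u_a\|^2$ by convexity. The matrix in the lemma is therefore a Gram matrix plus a nonnegative matrix. $\square$

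For the Horn matrix, the zeros $e_a+e_{a+1}$ force a much larger degree when $\delta$ is very small. The proof uses two known results. Write $(s)_j=s(s-1)\cdots(s-j+1)$. The first result is the harmonic decomposition underlying a theorem of Blekherman.

**Proposition 1.** [LPWY16, FM19] *Let $g$ be a polynomial of degree at most $d\le m/2$ on $\{0,1\}^m$. There are vector-valued univariate polynomials $g_0,\dots,g_d$, depending linearly on $g$, with $\deg g_j\le d-j$ and the following property. For $s=0,\dots,m$, the averages of $g$ and $\|g\|^2$ over $\{z:|z|=s\}$ are $g_0(s)$ and $\sum_j(s)_j(m-s)_j\|g_j(s)\|^2$, respectively.*

**Proposition 2.** [CR92] *There are absolute constants $a,b$ such that a real polynomial of degree $D\le M$ that is bounded in absolute value by one at $0,1,\dots,M$ is bounded in absolute value by $a\exp(bD^2/M)$ on $[0,M]$.*

**Lemma 2.** *There is an absolute constant $c_1$ such that every $(m,d,\delta)$-representation of $H$ with $d\le m/200$ has*
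$$\delta\ge m^{-c_1}\exp(-c_1d^{3/2}/\sqrt m).$$

*Proof.* Assume that $\delta\le1$, and let $\mathcal Z$ be the set of integers in $[6d,m/2]$. For every polynomial $g$ of degree at most $2d$,
$$\|g(0)\|,\ \|g'(0)\|,\ \|g''(0)\|\le\Lambda\max_{s\in\mathcal Z}\|g(s)\|,\qquad \Lambda=m^{C}\exp(Cd^{3/2}/\sqrt m), \tag{4}$$
with $C$ absolute. Indeed, Proposition 2 bounds $g$ on the convex hull of $\mathcal Z$. Enlarging this interval to $[0,m/2]$ changes its length by a fraction $O(d/m)$, which costs a factor $\exp(O(d\sqrt{d/m}))$ by the extremal property of Chebyshev polynomials. Markov's inequality then bounds the derivatives.

For each $a$, the average of $G$ over the vectors with $s$ ones, all in $I_a$, is a polynomial in $s$ of degree at most $d$. Let $q_a$ be its derivative at zero.

Fix $a$ and $b\equiv a+1 \pmod 5$, and set the variables outside $I_a\cup I_b$ to zero. Then $\|\Gamma\|=|F_a-F_b|$. Average $G$ over the assignments with $t$ ones in $I_b$, and apply Proposition 1 in the variables of $I_a$. This gives polynomials $g_j(s,t)$, of degree at most $d-j$ in $s$ and at most $d$ in $t$. The partial derivatives of $g_0$ at the origin are $q_a$ and $q_b$. Rescale $g_j$, $j\ge1$, so that the weights in Proposition 1 become
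$$\omega_0=1,\qquad \omega_j(s)=\frac{(s)_j(m-s)_j}{(j-1)!\,(m)_j}.$$
For $j\ge1$ we have $\omega_j(0)=0$, $|\omega_j'(0)|=1$ and $|\omega_j''(0)|\le4d$. On $\mathcal Z$ the numerator is at least $(5d)^j(m/5)^j$, so $\omega_j\ge1$ there.

It follows that $\|g_j(s,0)\|\le m$ and $\|g_j(s,s)\|\le\delta$ on $\mathcal Z$. By (4), at the origin,
$$\|g_j\|\le\Lambda\delta,\qquad\|\partial_sg_j\|,\ \|\partial_s^2g_j\|\le\Lambda m,\qquad\|q_a+q_b\|\le\Lambda\delta. \tag{5}$$
The polynomial $\Psi(s)=\sum_j\omega_j(s)\|g_j(s,0)\|^2$ has degree at most $2d$, and $|\Psi(s)-s^2|\le2m\delta$ on $\mathcal Z$. Hence $|\Psi''(0)-2|\le2m\Lambda\delta$. On the other hand, with all terms evaluated at the origin,
$$\Psi''(0)=2\|q_a\|^2+2\langle g_0,\partial_s^2g_0\rangle+\sum_{j\ge1}\big(\omega_j''\|g_j\|^2+4\omega_j'\langle g_j,\partial_sg_j\rangle\big).$$
By (5), $\|q_a\|^2=1+O(m^2\Lambda^2\delta)$. However,
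$$2q_1=(q_1+q_2)-(q_2+q_3)+(q_3+q_4)-(q_4+q_5)+(q_5+q_1),$$
so $\|q_1\|\le\frac52\Lambda\delta$. Therefore $m^2\Lambda^2\delta$ is bounded below by a positive absolute constant. $\square$

## 3 Lower bounds for general semidefinite relaxations

In this section we show that any small relaxation implying (1) produces a representation of low degree. The key fact is that a bounded positive semidefinite function on the cube is nearly a sum of low-degree squares once a random half of the variables has been averaged out.

The variance estimate, doubling thresholds and recursion in the next proof are adapted from [KL26, Lemmas 3.3 and 3.7], which treat the noise operator. We average over variables instead, so the remaining variables are not perturbed.

**Lemma 3.** *Let $Y:\{-1,1\}^\nu\to\mathcal S_N$ satisfy $0\preceq Y\preceq I$. Let $p=2^h$ for an integer $h\ge1$, and let $d=64ph^2$. On a finite probability space there are a uniformly distributed subset $R\subset\{1,\dots,\nu\}$ and random matrix-valued functions $B,B'$ on $\{-1,1\}^\nu$ such that:*

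1. *$BB^T$ and $Y$ agree after averaging over the variables outside $R$;*
2. *$B'$ is a polynomial of degree at most $d$;*
3. *$\mathbb E\|B(\xi)-B'(\xi)\|^2\le10N\exp(-p/2)$, where $\xi$ is an independent uniform point of the cube.*

*Proof.* Choose $t_1,\dots,t_\nu$ independently and uniformly from $\{1,\dots,4p\}$. Put $R_s=\{j:t_j>s\}$ and $R=R_{2p}$. Let $\mathsf A_s$ denote averaging over the variables outside $R_s$. A *piece at time $s$* is a function $P$ of the variables in $R_s$, with values in $\mathcal S_N^+$, that is determined by $R_1,\dots,R_s$. Its mass is $\mu(P)=\mathbb E\operatorname{tr}P(\xi)$.

We first describe how to split a piece $P$ at a time $s<p$. Expand its square root as
$$\Theta=P^{1/2}=\sum_{T\subset R_s}\hat\Theta_T\,\chi_T,\qquad\chi_T(\xi)=\prod_{j\in T}\xi_j .$$
For $i=0,\dots,h$, let $L_i=8i^22^i$ and $c_i(T)=|T\setminus R_{s+2^i}|$. The *type* of $T$ is the least $i$ with $c_i(T)>L_i$, or $*$ if there is no such $i$. Let $\Theta_i$ and $\Theta_*$ collect the terms of each type, and put
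$$P_i=\mathsf A_{s+2^i}(\Theta_i^2).$$
This is a piece at time $s+2^i<2p$.

Given the $t_j$, whether $T$ has type $i$ depends only on $T\setminus R_{s+2^i}$. Hence $\mathsf A_{s+2^i}(\chi_T\chi_{T'})=0$ if $T$ has type $i$ and $T'$ does not. The cross terms therefore vanish, and
$$P_i\preceq\mathsf A_{s+2^i}P,\qquad \mathsf A_{2p}P=\mathsf A_{2p}(\Theta_*^2)+\sum_{i=0}^h\mathsf A_{2p}P_i. \tag{6}$$

We need three estimates. First, $\Theta_0=\Theta-\mathsf A_{s+1}\Theta$, so $P_0$ is a variance. If $P\preceq\lambda I$, then
$$P_0\preceq\mathsf A_{s+1}\big((\Theta-\tfrac12\sqrt\lambda\, I)^2\big)\preceq\tfrac14\lambda I. \tag{7}$$

Second, condition on $R_1,\dots,R_s$. This fixes the coefficients $\hat\Theta_T$, while the $t_j$, $j\in R_s$, remain independent and uniform on $\{s+1,\dots,4p\}$. Let $i\ge1$. Given $c_i(T)=c>L_i$, the count $c_{i-1}(T)$ is binomial with parameters $c$ and $1/2$. Since $\frac12-L_{i-1}/L_i\ge\frac1{2i}$, Hoeffding's inequality bounds the probability of $c_{i-1}(T)\le L_{i-1}$ by $\exp(-L_i/(2i^2))$. This also bounds the probability that $T$ has type $i$. By Parseval's identity,
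$$\mu(P_i)\le\exp(-4\cdot2^i)\,\mu(P),\qquad i\ge1. \tag{8}$$

Third, $c_h(T)$ is binomial with $|T|$ trials and success probability at least $1/4$. If $|T|>d=8L_h$, then $T$ has type $*$ with probability at most $\exp(-|T|/32)\le\exp(-2p)$. So the part $\Theta_*^{>d}$ of $\Theta_*$ of degree greater than $d$ satisfies
$$\mathbb E\|\Theta_*^{>d}(\xi)\|^2\le\exp(-2p)\,\mu(P). \tag{9}$$

Now start with the piece $Y$ at time zero, and repeatedly split every piece whose time is less than $p$. The resulting pieces $P_\sigma$ are indexed by a finite, nonrandom set of words $\sigma=(i_1,\dots,i_l)$. The time of $P_\sigma$ is $s(\sigma)=\sum_j2^{i_j}$.

If $\sigma$ contains $l_0$ zeros, then (6) and (7) give $\mu(P_\sigma)\le N4^{-l_0}$. Also, (6) and (8) give $\mu(P_\sigma)\le N\prod_{j:\,i_j\ge1}\exp(-4\cdot2^{i_j})$. Taking the geometric mean,
$$\mu(P_\sigma)\le N\prod_j\alpha_{i_j},\qquad\alpha_0=\tfrac12,\quad\alpha_i=\exp(-2\cdot2^i)\ \ (i\ge1).$$
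We have $\sum_{i\ge0}\alpha_i\exp(2^i/2)<0.88<8/9$. Summing a geometric series over the length of $\sigma$ gives
$$\sum_\sigma\mu(P_\sigma)\exp(s(\sigma)/2)\le9N. \tag{10}$$

Form $B$ by placing side by side the matrix $\Theta_*$ of every piece that was split and the square root of every piece that was not. Then (6) proves the first assertion. Form $B'$ by truncating each $\Theta_*$ at degree $d$ and replacing the other blocks by zero. The unsplit pieces have $s(\sigma)\ge p$, so (9) and (10) bound the expected squared error by
$$9N\exp(-2p)+9N\exp(-p/2)\le10N\exp(-p/2).\qquad\square$$

The next proof begins with the standard factorization and rescaling steps of [GPT13, BDP15]. It then uses each variable together with its complement, as in the pattern matrices of [She11]. This turns the average error in Lemma 3 into an error bound at every point.

**Lemma 4.** *Let $V\in\mathcal S_k$ have entries in $[-1,1]$, and let $n\ge4k$. Suppose that $\mathcal K\subset\mathcal S_n$ has size $N$, contains $xx^T$ for all $x\in\{0,1\}^n$, and satisfies all aggregated $V$-cuts. Then for every $p=2^h$ with $h\ge1$ an integer, $V$ has an $(m,d,\delta)$-representation with*
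$$m=\lfloor n/(4k)\rfloor,\qquad d=64ph^2,\qquad\delta=5nN\exp(-p/4).$$

*Proof.* Write $\mathcal K=\pi(\mathcal L\cap\mathcal S_N^+)$, with $\pi$ linear and $\mathcal L$ affine. Passing to the smallest face of $\mathcal S_N^+$ that contains $\mathcal L\cap\mathcal S_N^+$, we may assume that $\mathcal L$ contains a positive definite matrix. For each aggregation matrix $A$, the minimum of $A^TVA\bullet\pi(Y)$ over $\mathcal L\cap\mathcal S_N^+$ is zero, since $0\in\mathcal K$. By conic duality there is $Z_A\succeq0$ with $A^TVA\bullet\pi(Y)=Z_A\bullet Y$ on $\mathcal L$.

Let $\nu=\lfloor n/2\rfloor$. For $\xi\in\{-1,1\}^\nu$ define $x(\xi)\in\{0,1\}^n$ by $x_{2j-1}=(1+\xi_j)/2$ and $x_{2j}=(1-\xi_j)/2$, with $x_n=0$ if $n$ is odd. Choose a preimage $Y(\xi)\in\mathcal L\cap\mathcal S_N^+$ of $x(\xi)x(\xi)^T$. Then
$$Z_A\bullet Y(\xi)=(Ax(\xi))^TV(Ax(\xi))\le n^2. \tag{11}$$

Restrict all these matrices to the span of the ranges of the $Y(\xi)$. Let $Y_0$ maximize the determinant over the convex hull of the $Y(\xi)$. After a congruence that preserves (11), we have $Y_0=I$. Optimality of $Y_0$ gives $\operatorname{tr}Y(\xi)\le N$, and (11) gives $\operatorname{tr}Z_A\le n^2$. Dividing $Y$ by $N$ and multiplying $Z_A$ by $N$, we obtain
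$$0\preceq Y(\xi)\preceq I,\qquad 0\preceq Z_A\preceq n^2NI .$$

Apply Lemma 3 to $Y$, and condition on the event $|R|\ge km$. This event has probability at least $1/2$ because $km\le\nu/2$. Identify the first $km$ elements of $R$ with $\mathcal I=I_1\cup\dots\cup I_k$. For each $j\in\mathcal I$, exactly one of the components $2j-1$ and $2j$ of $x(\xi)$ is zero. Let $A$ be the aggregation matrix whose row $a$ selects these zero components for $j\in I_a$. It depends only on $R$ and on the coordinates of $\xi$ in $R$.

For $z\in\{0,1\}^{\mathcal I}$, obtain $\xi^z$ from $\xi$ by multiplying $\xi_j$ by $1-2z_j$ for each $j\in\mathcal I$. Then $Ax(\xi^z)=F(z)$. With $\xi$ uniform and independent, define the random matrices
$$\Gamma(z)=Z_A^{1/2}B(\xi^z),\qquad G(z)=Z_A^{1/2}B'(\xi^z).$$
We regard them as vectors in the Euclidean space of random matrices, whose squared norm is the expected squared Frobenius norm given $|R|\ge km$.

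The map $G$ has degree at most $d$ in $z$. Averaging first over the coordinates outside $R$, and using (11),
$$\|\Gamma(z)\|^2=\mathbb E\big[Z_A\bullet Y(\xi^z)\big]=F(z)^TVF(z).$$
Finally, for each fixed $z$, the point $\xi^z$ is uniform and independent of $(R,B,B')$. Therefore
$$\|\Gamma(z)-G(z)\|^2\le n^2N\cdot2\cdot10N\exp(-p/2)\le\delta^2.\qquad\square$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $V\in\mathcal S_k$ have entries in $[-1,1]$, and let $n\ge4k$. Suppose that $\mathcal K\subset\mathcal S_n$ has size $N$, contains $xx^T$ for all $x\in\{0,1\}^n$, and satisfies all aggregated $V$-cuts. Then $V+\varepsilon E\in\mathcal D_k^*$, where*
$$\varepsilon=c\,\sqrt{k/n}\;\log^2 n\;\log(nN). \tag{12}$$

*Proof.* Let $p=2^h$ satisfy $8\log(3nN)\le p<16\log(3nN)$. If $p>n$, then $\varepsilon\ge1$ for a suitable $c$, and $V+\varepsilon E$ is nonnegative. Otherwise $h\le\log_2n$. Lemma 4 then gives a representation with $m\ge n/(8k)$, $\delta\le1/n$ and $d=O(\log^2n\,\log(nN))$. Apply Lemma 1. $\square$

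**Corollary 1.** *Let $\mathcal K_n\supset\mathcal C_n$, $n\ge1$, be a family of convex cones that is closed under aggregation. If $\mathcal K_n$ has size $\exp(o(\sqrt n/\log^2n))$, then the closure of $\mathcal K_k$ contains $\mathcal D_k$ for every $k$.*

*Proof.* Fix $k$ and $V\in\mathcal K_k^*$, scaled to have entries in $[-1,1]$. Every $\mathcal K_n$ satisfies all aggregated $V$-cuts, and the value in (12) tends to zero as $n\to\infty$. Since $\mathcal D_k^*$ is closed, $V\in\mathcal D_k^*$. Thus $\mathcal K_k^*\subset\mathcal D_k^*$, and the result follows by taking duals. $\square$

Some restriction on size is necessary in Corollary 1. Adding all aggregated $H$-cuts to $\mathcal D_n$ gives a strictly tighter family that is closed under aggregation and has size at most $6^n+n(n+1)/2$. We next show that additional variables can save at most a polylogarithmic factor in this exponent.

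**Theorem 2.** *Suppose that $\mathcal K\subset\mathcal S_n$ has size $N$, contains $xx^T$ for all $x\in\{0,1\}^n$, and satisfies all aggregated $H$-cuts. Then $N\ge\exp(\Omega(n/\log^6n))$.*

*Proof.* Let $n$ be large and $m=\lfloor n/20\rfloor$. Choose $c_0>0$ with $512c_1\sqrt{c_0}\le1/8$, and let $p$ be the largest power of two not exceeding $c_0m/\log_2^6m$. The degree in Lemma 4 satisfies $d\le64p\log_2^2m$. Hence $d\le m/200$ and $d^{3/2}/\sqrt m\le512\sqrt{c_0}\,p$. Lemma 2 gives
$$5nN\exp(-p/4)\ge m^{-c_1}\exp(-p/8),$$
so $\log N\ge p/8-O(\log n)$. $\square$

## 4 Separation based on Chebyshev polynomials

In this section we show that the order $\sqrt n$ in Theorem 1 is correct. The construction allows weights and treats all copositive matrices at once.

**Theorem 3.** *Let $n\ge2$, $0<\varepsilon\le1$, and let $J\ge0$ be an integer. There is a convex cone $\mathcal K$, with $\mathcal C_n\subset\mathcal K\subset\mathcal D_n$, of size*
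$$\exp\big(O(\varepsilon^{-1}\sqrt n\,\log(n/\varepsilon)\log(n+J))\big)$$
*on which $(W+\varepsilon ww^T)\bullet X\ge0$ holds for every $w\in\{0,1,2,4,\dots,2^J\}^n$ and every $W\in\mathcal C_n^*$ with $|W_{ij}|\le w_iw_j$ for all $i,j$.*

For one fixed $w$, Pólya's argument as used in [BdK02] gives a certificate in the ratios $w_ix_i/w^Tx$. We replace these ratios by approximations drawn from a space of functions that does not depend on $w$.

*Proof.* For $x\ge0$ put $y_i=w_ix_i$ and $S=e^Ty$, and let $\sqrt y$ be the componentwise square root. For $i<j$ define
$$b_{ij}=\sqrt{y_j}\,e_i-\sqrt{y_i}\,e_j,\qquad\Pi_{ij}=b_{ij}b_{ij}^T/(y_i+y_j),$$
with $\Pi_{ij}=0$ if $y_i+y_j=0$. Each $\Pi_{ij}$ is an orthogonal projector. Let $\Phi$ be the set of functions of $x$ that occur as entries of some $\Pi_{ij}$ for some admissible $w$. Then $|\Phi|=O(n^2(J+2)^2)$.

A function has *order* $l\in\{0,1,2\}$ if it is a sum of terms, each a product of $l$ factors $\sqrt{x_i}$ and a polynomial in the members of $\Phi$. Its *degree* is the largest degree of these polynomials. Write $f\unlhd g$ if $g-f$ is a sum of squares of functions of a common order. Such a relation may be multiplied by a sum of squares, in which case orders and degrees add. We will prove that
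$$0\unlhd x^T(W+\varepsilon ww^T)x \tag{13}$$
with order two and degree at most $D=O(\varepsilon^{-1}\sqrt n\log(n/\varepsilon))$.

Let
$$T=\sum_{i<j}\Pi_{ij},\qquad M=\sum_{i<j}b_{ij}b_{ij}^T=SI-\sqrt y\sqrt y^{\,T}.$$
Then $T\sqrt y=0$, so $MT=TM=ST$. Call a matrix function *Gram* if it equals $CC^T$, where the entries of $C$ have order one. Both $T$ and
$$nI-T=I+\sum_{i<j}(e_ie_i^T+e_je_j^T-\Pi_{ij})$$
are sums of orthogonal projectors, so $ST$ and $S(nI-T)$ are Gram. So are $M$ and the matrices
$$M(T-I)=\sum_{i<j}(S-y_i-y_j)\Pi_{ij},$$
$$nMT(nI-T)=T\,[S(nI-T)]\,T+(nI-T)\,[ST]\,(nI-T).$$
Since $M$ commutes with $T$, the identity
$$n(n-1)(t-1)(n-t)=(t-1)^2\,t(n-t)+(n-t)^2(t-1)^2+n(n-t)^2(t-1)$$
shows that $M(T-I)(nI-T)$ is Gram, with bounded degree.

Let $\mathsf T_\ell$ and $\mathsf U_{\ell-1}$ be the Chebyshev polynomials of the first and second kinds. Put
$$\rho(t)=\eta\,\mathsf T_\ell\Big(\frac{n+1-2t}{n-1}\Big),$$
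with $\eta$ chosen so that $\rho(0)=1$. Then $0<\eta\le2\exp(-2\ell/\sqrt n)$. The identity $1-\mathsf T_\ell(s)^2=(1-s^2)\mathsf U_{\ell-1}(s)^2$ shows that $\eta^2-\rho(t)^2$ is $(t-1)(n-t)$ times a square. Hence both $M\rho(T)^2$ and $\eta^2M-M\rho(T)^2$ are Gram, with degree $O(\ell)$.

Let $q$ and $\zeta$ be the diagonals of $\rho(T)^2$ and $M\rho(T)^2$, and let $\tau=e^Tq$. Since $\rho(T)\sqrt y=\sqrt y$ and $\operatorname{tr}M=(n-1)S$,
$$Sq=y+\zeta,\qquad 0\unlhd q_i,\qquad0\unlhd\zeta_i,\qquad e^T\zeta\unlhd n\eta^2S .$$
In particular $S\unlhd S\tau\unlhd(1+n\eta^2)S$. Set $r=\lceil2/\varepsilon\rceil+1$ and $\kappa=\varepsilon/5$. Choose $\ell=O(\sqrt n\log(n/\varepsilon))$ so that $(1+n\eta^2)^r\le1+\kappa$. Repeated multiplication by $\tau$ gives
$$S\unlhd S\tau^j\unlhd(1+\kappa)S,\qquad0\le j\le r. \tag{14}$$

Write $x^TWx=y^TVy$, where $v_{ij}=W_{ij}/(w_iw_j)$ if $w_iw_j>0$ and $v_{ij}=0$ otherwise. Then $V$ is copositive with entries in $[-1,1]$. Put $u=\tau^{r-2}$. We have
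$$u\,q^TVq+\frac{\tau^r}{r-1}=\frac1{r(r-1)}\sum_{i_1,\dots,i_r}\Big(r+\sum_{a\ne b}v_{i_ai_b}\Big)q_{i_1}\cdots q_{i_r}.$$
Each coefficient on the right is nonnegative, by copositivity applied to $e_{i_1}+\dots+e_{i_r}$. Multiplying by $S^2$ and using (14),
$$0\unlhd u\,(y+\zeta)^TV(y+\zeta)+\tfrac12(1+\kappa)\varepsilon S^2. \tag{15}$$

It remains to remove $\zeta$ and $u$. Because $v_{ij}\le1$,
$$u\big[(y+\zeta)^TV(y+\zeta)-y^TVy\big]\unlhd u(S^2\tau^2-S^2)\unlhd\kappa S^2. \tag{16}$$
Moreover,
$$2\kappa\big[\kappa S^2-(u-1)y^TVy\big]=\sum_{i,j}y_iy_j\Big[\big(\kappa-v_{ij}(u-1)\big)^2+(1-v_{ij}^2)(u-1)^2\Big]+\big(\kappa S-S(u-1)\big)\big(\kappa S+S(u-1)\big).$$
Both factors of the last product are sums of squares by (14), so $(u-1)y^TVy\unlhd\kappa S^2$. Combining this with (15) and (16), and using $2\kappa+\frac12(1+\kappa)\varepsilon\le\varepsilon$, proves (13) with degree $O(r\ell)$.

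Let $\mathcal U$ be the space of functions of order two and degree at most $D$. Its dimension is at most $n^2(|\Phi|+1)^D$. Consider the linear functionals $L$, on the span of products of two members of $\mathcal U$, such that $L(g^2)\ge0$ for all $g\in\mathcal U$. Let $\mathcal K$ consist of the matrices $(L(x_ix_j))$. Then $\mathcal K$ has size $\dim\mathcal U$. Point evaluations show that $\mathcal C_n\subset\mathcal K$. Since $\mathcal U$ contains all $x_i$ and $\sqrt{x_ix_j}$, we have $\mathcal K\subset\mathcal D_n$. The required inequalities follow from (13). $\square$

The proof yields a cut generation problem in the spirit of [DA10, Theorem 6]:
$$\min\{W\bullet X:\ x^TWx\text{ is a sum of squares of members of }\mathcal U,\ -E\le W\le E\}. \tag{17}$$
This is a semidefinite program, and every feasible $W$ is copositive. No zero pattern is required of $X$. As in [DA10], we may delete zero rows and scale $X$ to have unit diagonal.

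**Corollary 2.** *Fix $0<\gamma\le1$, and let $X\in\mathcal D_n$ have unit diagonal. Suppose that $W\bullet X<-\gamma\,w^TXw$ for some $w\ge0$ and some $W\in\mathcal C_n^*$ with $|W_{ij}|\le w_iw_j$ for all $i,j$. Then (17), with $\varepsilon=\gamma/8$ and $J=\lceil\log_2(4n/\gamma)\rceil$, has size $\exp(O(\sqrt n\log^2n))$ and has a negative value.*

*Proof.* Scale $w$ and $W$ so that $\max_iw_i=1$. Then $w^TXw\ge1$. Let $w'$ be the part of $w$ formed by the components smaller than $\gamma/(4n)$, and obtain $\hat W$ from $W$ by setting the corresponding rows and columns to zero. Since $X\le E$, the Cauchy–Schwarz inequality gives
$$|(W-\hat W)\bullet X|\le2w'^TXw\le\tfrac\gamma2\sqrt{w^TXw}\le\tfrac\gamma2\,w^TXw .$$
Round the nonzero components of $w-w'$ up to powers of two, obtaining $\hat w\le2w$. Then $(\hat W+\varepsilon\hat w\hat w^T)\bullet X<0$. Applying (13) to $2^J\hat w$ and $4^J\hat W$ shows that a positive multiple of this matrix is feasible in (17). $\square$

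Corollary 2 applies in particular to $W=B^TVB$ and $w=B^Te$, where $B\ge0$ and $V$ is a copositive matrix of any order with entries in $[-1,1]$. Neither $B$ nor $V$ has to be known.

## 5 Applications

In this section we apply the bounds to specific cuts and optimization problems. For $V\in\mathcal C_k^*$, let $N(V,n)$ be the least size of a set that contains $\mathcal C_n$ and satisfies all aggregated $V$-cuts.

**Corollary 3.** *Fix $V\in\mathcal C_k^*$.*

1. *If $V\in\mathcal D_k^*$, then $N(V,n)\le n(n+1)/2$.*
2. *If $V\notin\mathcal D_k^*$, then $N(V,n)\ge\exp(\Omega(\sqrt n/\log^2n))$.*
3. *If $V$ is strictly copositive, then $N(V,n)\le\exp(O(\sqrt n\log^2n))$.*

*Proof.* For the first part take $\mathcal D_n$. The second follows from Theorem 1, since $V+\varepsilon E\notin\mathcal D_k^*$ for small $\varepsilon>0$. For the third, scale $V$ and choose $\varepsilon\in(0,1]$ so that $V-\varepsilon E$ is copositive with entries in $[-1,1]$. Apply Theorem 3 with $J=0$, $w=A^Te$ and $W=A^T(V-\varepsilon E)A$. $\square$

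The lower bound requires both deleting and merging variables. If no variables are merged, there are at most $n^k$ cuts. If none are deleted, then $A^Te=e$, and for strictly copositive $V$ the linear programs of [BdK02] imply all the cuts with polynomial size.

Consider now the weakened Horn matrices $H+\gamma E$, $\gamma\ge0$, which are strictly copositive for $\gamma>0$. Put $\gamma_0=1-2/\sqrt5\approx0.106$. Let $Y$ have unit diagonal, entries $(\sqrt5-1)/2$ where $h_{ab}=-1$, and zeros elsewhere. Then $Y\in\mathcal D_5$ and $H\bullet Y=-\gamma_0E\bullet Y$. On the other hand, $H+\gamma_0E$ dominates entrywise the positive semidefinite matrix with entries $(1+\gamma_0)\cos(4\pi(a-b)/5)$. Thus $H+\gamma E\in\mathcal D_5^*$ exactly when $\gamma\ge\gamma_0$. Corollary 3 and Theorem 2 give the three regimes in Table 1.

Table 1: Size needed to impose all aggregated Horn cuts with slack $\gamma$

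| Fixed slack | $N(H+\gamma E,n)$ |
|---|---|
| $\gamma\ge\gamma_0$ | $O(n^2)$ |
| $0<\gamma<\gamma_0$ | $\exp(n^{1/2+o(1)})$ |
| $\gamma=0$ | $\exp(n^{1+o(1)})$ |

Theorems 1 and 2 require only that $\mathcal K$ contain the zero-one points. They therefore also apply to relaxations for box-constrained quadratic programming. For example, each problem $\min\{x^TA^THAx:0\le x\le e\}$ has value zero. A single relaxation of $\{xx^T:0\le x\le e\}$ that returns this value for all aggregation matrices $A$ has size $\exp(\Omega(n/\log^6n))$.

Next consider a standard quadratic program $\min\{Q\bullet Y:E\bullet Y=1,\ Y\in\mathcal C_k\}$, and let $z_{\rm DNN}$ be the value of its DNN relaxation. For a $k\times n$ aggregation matrix $A$ define
$$z(\mathcal K,A)=\inf\{A^TQA\bullet X:\ A^TEA\bullet X=1,\ X\in\mathcal K\}.$$
This is the same problem with some variables duplicated and some unused variables added. For every $A$, the value $z(\mathcal C_n,A)$ is the true optimum and $z(\mathcal D_n,A)=z_{\rm DNN}$.

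**Corollary 4.** *Let $Q\in\mathcal S_k$ have entries in $[-1,1]$, let $n\ge4k$, and let $\mathcal K$ be a convex cone of size $N$ with $\mathcal C_n\subset\mathcal K\subset\mathcal D_n$. Then some aggregation matrix $A$ has $z(\mathcal K,A)\le z_{\rm DNN}+2\varepsilon$, with $\varepsilon$ given by (12).*

*Proof.* Let $\lambda=\min_Az(\mathcal K,A)$, which lies in $[-1,1]$, and put $V=(Q-\lambda E)/2$. If $X\in\mathcal K$ has $A^TEA\bullet X=0$, then $AXA^T=0$. It follows by scaling that $\mathcal K$ satisfies all aggregated $V$-cuts. Theorem 1 gives $Q-(\lambda-2\varepsilon)E\in\mathcal D_k^*$, so $z_{\rm DNN}\ge\lambda-2\varepsilon$. $\square$

Thus the DNN gap of any fixed standard quadratic program reappears, up to $o(1)$, in every such relaxation of size $\exp(o(\sqrt n/\log^2n))$. An example is the stable set problem for the complement of the icosahedron graph. The optimum is 3, the DNN bound is about 3.24, and in [DA10] one cut closes the gap numerically. For each sequence of relaxations of the stated size, there are equivalent formulations of this problem on which the bound tends to the DNN value.

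## 6 Conclusion

Below size $\exp(\sqrt n)$, up to logarithmic factors in the exponent, a semidefinite relaxation of the CP cone cannot impose all aggregated copies of any fixed cut that the DNN cone misses. Slightly above that size, one relaxation imposes every aggregated cut to any fixed relative accuracy. A polynomial-size relaxation that improves on the DNN cone must therefore depend on how the variables of the problem are presented. Cuts generated from the current solution, as proposed in [DA10], are not restricted by our lower bounds. We leave open whether the separation problem in Corollary 2 can be solved in polynomial time by such an adaptive method.
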